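# Label Noise Only Taxes the Natarajan Dimension: Optimal Multiclass Learning under Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massart and Nédélec determined the minimax excess error of binary classification under bounded label noise. We determine it for multiclass classification with any number of labels, finite or infinite. Let the class have DS dimension $D$ and Natarajan dimension $d$, and let each label be wrong with probability at most $\eta\le 1/2$. We give a learner whose expected excess error on $n$ samples is
$$O\Big(\frac Dn+\frac{d}{\theta n}\ln\frac{e\theta^2n}{d}\Big),\qquad \theta=\max\{1-2\eta,\sqrt{d/n}\}.$$
For all $d\le D$, this is optimal up to a constant factor whenever $\eta$ is bounded away from zero. The first term is the noiseless multiclass rate and the second is the noisy binary rate. Noise therefore has no effect on the DS term, not even a logarithmic one. The learner does not know $\eta$, and a variant achieves the bound with high probability.

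## 1 Introduction

Many classification tasks have a very large set of possible labels, and their training labels are often wrong. Each of these difficulties is well understood on its own. This paper asks how many samples are needed when they occur together.

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a hypothesis class. A learner receives $n$ i.i.d. examples from an unknown distribution $P$ on $\mathcal X\times\mathcal Y$. It outputs a classifier $g$, not necessarily in $\mathcal H$, whose error is $\operatorname{er}(g)=P(g(X)\ne Y)$.

**Massart Noise.** For $\eta\in[0,1/2]$, we call $P$ an *$\eta$-Massart distribution* if some target $h^*\in\mathcal H$ satisfies
$$P(Y\neq h^*(X)\mid X=x)\le\eta\quad\text{for all }x.$$
The noise rate and the distribution of the wrong labels may depend on $x$ arbitrarily. Random classification noise [3] is a special case. The target has the smallest possible error, and we measure $g$ by its excess error $\operatorname{ex}(g)=\operatorname{er}(g)-\operatorname{er}(h^*)$.

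For binary classes of VC dimension $d$, Massart and Nédélec [15] proved that empirical risk minimization (ERM) has expected excess error
$$O\Big(\frac{d}{\theta n}\ln\frac{e\theta^2n}{d}\Big),\qquad \theta=\max\{1-2\eta,\sqrt{d/n}\}.\tag{1}$$
They also showed that no learner does better in the worst case when $\eta$ is bounded away from zero. Later work on binary labels gave class-dependent refinements [19] and optimal rates under Tsybakov noise [10].

**Multiclass Dimensions.** A nonempty finite set $Q\subseteq\mathcal Y^k$ is a *pseudo-cube* if, for every vector in $Q$ and every coordinate, another vector in $Q$ differs from it in that coordinate only. The *DS dimension* $D$ is the largest $k$ for which the restriction of $\mathcal H$ to some $k$ points contains a pseudo-cube [8]. The *Natarajan dimension* $d$ is defined in the same way, with $Q$ required to be a product of two-element sets.

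Thus $d\le D$, and for binary labels both equal the VC dimension. Brukhim et al. [6] proved that finiteness of $D$ characterizes learnability, and that $D$ can be arbitrarily large while $d=1$. Pabbaraju [18] recently showed that the optimal error without noise is $\Theta(D/n)$.

**Rates with Many Noisy Labels.** With $K$ labels, the analysis of ERM gives (1) with $d$ replaced by the graph dimension, which is $O(d\ln K)$ [5]. This says nothing when $K$ is infinite. For arbitrary label sets, the agnostic learner of Cohen et al. [7], combined with [18], has excess error $D/n+\sqrt{d/n}$ up to polylogarithmic factors in both terms. Li et al. [13] make the second term scale with the best achievable error, again up to logarithmic factors. They also discuss Massart noise alongside their lower bounds.

To our knowledge, the multiclass counterpart of (1) has remained open. Its logarithmic factors are a real part of the question, since for binary labels constant noise raises the optimal rate from $d/n$ to $(d/n)\ln(n/d)$. When the two dimensions differ, which of them pays this logarithm? And must the number of labels appear?

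### 1.1 Our Contributions

We show that the Natarajan dimension pays for all of the noise and that the number of labels plays no role. Our learner, **Union-of-3**, first computes a list of candidate labels for each point and then selects one. Its two subroutines are given in Section 3.

> **Algorithm 1: Union-of-3**$(S)$
> 1. Take seven disjoint blocks $S_1,\dots,S_7$ of $S$, each of size $m=\lfloor n/7\rfloor$.
> 2. For $j=1,2,3$, let $\Lambda_j=\text{WeakList}(S_{2j-1},S_{2j})$.
> 3. Let $\Lambda(x)=\Lambda_1(x)\cup\Lambda_2(x)\cup\Lambda_3(x)$.
> 4. Return $\text{Select}(S_7,\Lambda)$.

Throughout, $1\le d\le D<\infty$, and all hidden constants are universal.

**Theorem 1.** *Let $n\ge D$, let $P$ be $\eta$-Massart, and put $\theta=\max\{1-2\eta,\sqrt{d/n}\}$. The output $g$ of Union-of-3 satisfies*
$$\mathbb E[\operatorname{ex}(g)]=O\Big(\frac Dn+\frac{d}{\theta n}\ln\frac{e\theta^2n}{d}\Big).$$

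A matching lower bound follows by combining known constructions.

**Theorem 2.** *Let $n\ge4D$ and $\eta\in[1/4,1/2]$, and let $\theta$ be as in Theorem 1. The minimax expected excess error over $\eta$-Massart distributions is*

*(a) $\Omega\big(\frac Dn+\frac d{\theta n}\ln\frac{e\theta^2n}{d}\big)$ for some class with dimensions exactly $d$ and $D$, for every $1\le d\le D$;*

*(b) $\Omega\big(\frac Dn+\frac d{\theta n}\big)$ for every class with $d\ge2$.*

The number $1/4$ can be replaced by any positive constant. At a fixed noise level $0<\eta<1/2$, the optimal rate is therefore $\Theta((D+d\ln(n/d))/n)$. At $\eta=1/2$ it is $\Theta(D/n+\sqrt{d/n})$ for *every* class with $d\geq 2$.

Our bound also holds with high probability, with an additive dependence on the confidence.

**Theorem 3.** *Let $0<\delta<1$ and $n\ge D+\ln(1/\delta)$. There is a learner, not depending on $\eta$, whose output on any $\eta$-Massart distribution satisfies, with probability at least $1-\delta$,*
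$$\operatorname{ex}(g)=O\Big(\frac Dn+\frac{d\ln(e\theta^2n/d)+\ln(1/\delta)}{\theta n}\Big),\qquad \theta=\max\Big\{1-2\eta,\sqrt{\tfrac{d+\ln(1/\delta)}n}\Big\}.$$

With many labels, the correct label can be the most likely one even when most examples are mislabeled. Union-of-3 handles this case too. Write $p(y|x)=P(Y=y\mid X=x)$.

**Theorem 4.** *Let $n\ge D$. Suppose that $h^*\in\mathcal H$ and $\gamma>0$ satisfy $p(h^*(x)|x)\ge p(y|x)+\gamma$ for all $x$ and all $y\ne h^*(x)$. Let $\rho\le1/\gamma$ be the ratio of the supremum to the infimum of $p(h^*(x)|x)$. The output of Union-of-3 satisfies*
$$\mathbb E[\operatorname{ex}(g)]=O\Big(\frac{\rho D}n+\frac{d\ln(en/d)}{\gamma n}\Big).$$

By Theorem 2, this is optimal for every fixed $\gamma\le1/2$. We do not claim that the factor $\rho$ is necessary, or that Theorem 1 is tight as $\eta\to0$. All our results concern samples, and the algorithms are not computationally efficient.

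## 2 Previous Multiclass Learners for Noisy Data

The proof of (1) does not extend to infinite label sets, because some learnable classes cannot be learned by any rule that outputs a member of $\mathcal H$ [8]. Cohen et al. [7] avoid this obstacle in three steps.

1. They apply a sample compression scheme to all short subsequences of a sample. This gives a finite set of experts, one of which is correct almost wherever the best hypothesis is.
2. They run multiplicative weights on a second sample, rewarding experts for correct labels that are not yet covered. This produces a list of labels for each point.
3. They learn the class restricted to these lists with another compression scheme. Its size depends on $d$ and on the logarithm of the list size.

We keep their plan of first learning a list, and their idea of rewarding uncovered labels. Two sources of logarithms have to be removed. The list pays for the logarithm of the number of experts, which is $D$ times a polylogarithm. The last step pays both for compression and for the list size.

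## 3 Analysis of Union-of-3

We describe the two subroutines and the ideas behind them before giving the proofs. WeakList calls an optimal learner for noiseless data, which we denote by Real.

> **Algorithm 2: WeakList**$(S',S'')$, where $|S'|=|S''|=m$
> 1. Let $M=\lceil m/D\rceil$. For each nonempty $I\subseteq[m]$, create an expert $f_I=\text{Real}(S'_I)$ of weight $2^{-|I|}\binom m{|I|}^{-1}$.
> 2. For $t=1,\dots,m$:
>    - Let $\Lambda^t(x)$ contain each label $y$ for which the experts with $f_I(x)=y$ hold at least an $M^{-2}$ fraction of the total weight.
>    - Read example $(x_t,y_t)$ of $S''$. If $y_t\notin\Lambda^t(x_t)$, multiply by $M$ the weight of every expert with $f_I(x_t)=y_t$.
> 3. Return $\Lambda^\tau$ for a uniformly random $\tau\in[m]$.

The analysis never needs an expert that is accurate everywhere. Fix a set $R$ of correctly labeled examples, of probability $\mu$. Experts trained on $k$ examples from $R$ have error $O(D/k)$ on $R$, and their total weight is at least $(\Omega(\mu))^k$. With a constant multiplier, finding them would cost about $k\ln(1/\mu)$ missed labels. The large multiplier $M$ divides this cost by $\ln M$, which cancels the logarithm. The price is a longer list, a trade-off familiar from online list prediction [17].

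Optimizing $k$ shows that the list misses an $O(\sqrt{D/(\mu m)})$ fraction of $R$. This slow rate holds for *every* $R$, which forces three independent runs to fail together with probability only $O(D/m)$. That implication is due to Høgsgaard, Larsen and Mathiasen [12], who extended an argument of Aden-Ali et al. [2].

For Select, let $\bot\notin\mathcal Y$ be a blank symbol, and let $u(v)$ be the number of blanks in a vector $v$. Two vectors *conflict* at a position if they hold different labels there and neither is blank.

> **Algorithm 3: Select**$(S,\Lambda)$, where $|S|=N-1$
>
> Draw a uniform permutation of $[N]$ and fair bits $\sigma_1,\dots,\sigma_N$. Return the classifier that acts on $x$ as follows.
> 1. Use the permutation to arrange $x$ and the points of $S$ as $x_1,\dots,x_N$. Let $j$ be the position of $x$, let $y_i$ be the label of $x_i$ for $i\neq j$, and set $\sigma_j=0$.
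> 2. For each $h\in\mathcal H$, form the vector whose $i$-th entry is $h(x_i)$ if $h(x_i)\in\Lambda(x_i)$, and $\bot$ otherwise. Let $V$ be the finite set of these vectors.
> 3. Start with $F=\emptyset$ and scan $V$ by nondecreasing $u(v)$. Add $v$ to $F$ if it has at least $8u(v)+d$ conflicts with every current member of $F$.
> 4. Let $\hat v\in F$ maximize $\operatorname{sc}(v)=\sum_{i:\sigma_i=1}\mathbf 1\{v_i=y_i\}$. Predict $\hat v_j$, or any label if $\hat v_j=\bot$.
>
> Ties are broken by a fixed order on vectors.

The set $V$ may be exponentially large, since the Natarajan dimension does not control where blanks occur. Step 3 reduces it to $(en/d)^{O(d)}$ vectors and keeps a good approximation of the target. This is enough for constant $\eta<1/2$.

As $\eta$ approaches $1/2$, the logarithm in (1) disappears, so we cannot afford the logarithm of the list size. Here we use that at each point only one wrong label can be nearly as likely as the correct one. The competitive vectors therefore form an almost binary class, whose covering numbers at coarse scales do not depend on the list size. At fine scales, the logarithm of the scale absorbs that of the list size.

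### 3.1 Formal Analysis

**Preliminaries.** We take $\mathcal X$ and $\mathcal Y$ to be countable. The proofs are unchanged for general spaces under the usual measurability assumptions. A *list* maps points to sets of labels, and its *size* is the largest size of these sets. We write $\|W\|_q=(\mathbb E|W|^q)^{1/q}$ and $\theta_0=1-2\eta$.

Set $p(\bot|x)=0$, and define the *cost* $c(x,y)=p(h^*(x)|x)-p(y|x)\in[0,1]$. Then $\operatorname{ex}(g)=\mathbb E[c(X,g(X))]$, and no label costs more than $\bot$.

Let $r(z,S)\in[0,1]$ be a function of an example $z$ and a sample $S$ that does not depend on the order of $S$. For i.i.d. $Z_1,\dots,Z_N\sim P$, its *leave-one-out average* is
$$O_N=\frac1N\sum_{i=1}^N r\big(Z_i,(Z_j)_{j\le N,\,j\ne i}\big).$$

Our upper bounds use two known results about multiclass learning.

**Fact A** ([18], via the one-inclusion algorithm [8]). *There is a universal $c_0\ge1$ such that every class of DS dimension $D$ has a deterministic learner Real with the following property. If $Q$ is supported on the graph of some $h\in\mathcal H$, then Real, given $k\ge1$ i.i.d. examples from $Q$, has expected error at most $c_0D/k$ under $Q$.*

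On samples inconsistent with $\mathcal H$, we let Real return a fixed classifier.

**Fact B** ([11]). *A set of vectors of length $k$, with at most $K$ values in each coordinate and Natarajan dimension at most $d$, has at most $\sum_{j\le d}\binom kjK^{2j}$ elements.*

We also need a standard offset maximal inequality (compare [14, 19]). For $j\le J$, let $U_j$ be a sum of $n_j$ independent mean-zero variables, each confined to an interval of length $2$. Different sums may be dependent. For $\alpha>0$ and $q\ge1$,
$$\big\|\max_j(4U_j-\alpha n_j)_+\big\|_q\le 8(\ln J+q)/\alpha.\tag{2}$$
Indeed, Hoeffding's lemma gives $\mathbb E\exp(\frac\alpha8(4U_j-\alpha n_j))\le1$. The maximum thus exceeds $8(\ln J+s)/\alpha$ with probability at most $e^{-s}$, and a standard exponential variable has $q$-norm at most $q$. If every $n_j\le t$, optimizing $\alpha$ gives
$$\big\|\max_j(4U_j)_+\big\|_q\le2\sqrt{8t(\ln J+q)}.\tag{3}$$

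**Analysis.** Theorem 1 follows from one lemma for each stage. The first makes no assumption on the noise.

**Lemma 5.** *Let $m\ge D$. The list $\Lambda$ in Algorithm 1 has size at most $12(m/D)^2$. For every distribution $P$ on $\mathcal X\times\mathcal Y$ and every $h\in\mathcal H$,*
$$\mathbb E\big[P\big(Y=h(X),\ Y\notin\Lambda(X)\big)\big]=O(D/m).$$

For $q\ge1$ and any $\theta$ with $\max\{\theta_0,\sqrt{d/n}\}\le\theta\le1$, define
$$\lambda=\ln\frac{e\theta^2n}d\ge1,\qquad \Delta=\theta-\theta_0+\frac{d\lambda+q}{\theta n}.$$

**Lemma 6.** *Let $P$ be $\eta$-Massart, $d\le n$ and $n/10\le N\le n$. Fix a list $\Lambda$ of size at most $\ell=24(n/d)^2$, and put $\beta=P(h^*(X)\notin\Lambda(X))$. Let $r((x,y),S)$ be the cost of the prediction of $\mathrm{Select}(S,\Lambda)$ at $x$, averaged over the permutation and the bits. For all $q$ and $\theta$ as above, $\|O_N\|_q=O(\beta+\Delta)$.*

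*Proof of Theorem 1.* If $n<7D$, any classifier satisfies the bound, so assume $m\ge D$. The correct label has conditional probability at least $1/2$. Lemma 5 with $h=h^*$ therefore gives $\mathbb E\beta=O(D/n)$.

Condition on $\Lambda$ and take $N=m+1$. By exchangeability, the expected excess error equals $\mathbb EO_N$, which is $O(\beta+\Delta)$ by Lemma 6 with $q=1$. For the $\theta$ of the theorem, either $\theta-\theta_0=0$ or $\theta-\theta_0\le\theta=d/(\theta n)$. Hence $\Delta=O(d\lambda/(\theta n))$. Averaging over $\Lambda$ finishes the proof. ∎

To prove Lemma 5, we need a guarantee for a single run of WeakList on each region.

**Lemma 7.** *Let $m\ge D$, let $P$ be any distribution, and let $R$ be a subset of the graph of some $h\in\mathcal H$. Let $\Lambda_1$ be the output of WeakList on independent samples from $P$, and let $Z=(X,Y)\sim P$ be independent of it. With $a=c_0+3$,*
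$$\Pr[Z\in R,\ Y\notin\Lambda_1(X)]\le a\sqrt{P(R)D/m}.$$

*Proof of Lemma 5.* Each of the three lists has size at most $M^2\le4(m/D)^2$.

For the second claim we use the level-set argument of [2, 12]. Let $G$ be the graph of $h$, let $\varphi(x,y)=\Pr[y\notin\Lambda_1(x)]$, and put $R_s=\{z\in G:\varphi(z)>s\}$. The set $R_s$ does not depend on the sample, so Lemma 7 gives
$$sP(R_s)\le\int_{R_s}\varphi\,dP\le a\sqrt{P(R_s)D/m}.$$
Thus $P(R_s)\le a^2D/(s^2m)$. The three lists are independent, so the expectation in the lemma equals
$$\int_G\varphi^3\,dP=\int_0^13s^2P(R_s)\,ds\le\frac{3a^2D}m.\qquad∎$$

*Proof of Lemma 7.* Write $\mu=P(R)$ and $\nu=\sqrt{\mu mD}$, so that the claimed bound is $a\nu/m$. If $\mu m<16D$, the probability is at most $\mu\le4\nu/m$.

Assume now that $\mu m\ge16D$, and let $k=\lceil\nu\rceil$. Then
$$\nu\ge4D\ge4,\qquad k\le\tfrac54\nu\le\mu m/2,\qquad M\ge16/\mu.$$
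Let $T\subseteq[m]$ index the examples of $S'$ that lie in $R$. By Chebyshev's inequality, $|T|<\mu m/2$ has probability at most $4/(\mu m)$. As $Z$ is independent of $T$, this event contributes at most $4/m\le\nu/m$.

Condition on a value of $T$ with $|T|\ge\mu m/2$, and let $\mathcal I$ be the family of its $k$-element subsets. The experts indexed by $\mathcal I$ have equal initial weights, whose sum is
$$2^{-k}\binom{|T|}k\Big/\binom mk\ \ge\ \Big(\frac{|T|}{2em}\Big)^k\ \ge\ \Big(\frac\mu{4e}\Big)^k\ \ge\ M^{-k}.$$

The total weight of all experts starts at most $1$. An update multiplies less than an $M^{-2}$ fraction of it by $M$. So it ends at most $(1+1/M)^m\le e^D\le M^D$.

Let $b_I$ count the updates to expert $I$, and let $\bar b$ be the average of $b_I$ over $\mathcal I$. By convexity, the final weight of $\mathcal I$ is at least $M^{-k}M^{\bar b}$. It follows that
$$\bar b\le k+D\le\tfrac32\nu.$$

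Let $e_I$ count the examples of $S''$ that lie in $R$ and are misclassified by $f_I$. Given $T$, the examples indexed by $I\in\mathcal I$ are i.i.d. from $P(\cdot\mid R)$, which is supported on the graph of $h$. Fact A yields $\mathbb E[e_I\mid T]\le m\mu\,c_0D/k\le c_0\nu$.

In each round with $(x_t,y_t)\in R$ and $y_t\notin\Lambda^t(x_t)$, expert $I$ is either updated or wrong. The number of such rounds is thus at most $b_I+e_I$ for every $I$. Averaging over $\mathcal I$ bounds its conditional expectation by $(c_0+\frac32)\nu$.

Since $(x_t,y_t)$ is independent of $(T,\Lambda^t)$ and $\tau$ is uniform, this conditional expectation equals $m\Pr[Z\in R,\ Y\notin\Lambda_1(X)\mid T]$. Adding the contribution of small $T$ proves the lemma. ∎

We turn to Lemma 6. Consider Steps 2–4 of Select on $N$ i.i.d. examples $(x_i,y_i)$, with all $N$ bits independent and fair. Condition on the points $x_1,\dots,x_N$. This fixes $F$, and the pairs $(y_i,\sigma_i)$ remain independent. Write
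$$y_i^*=h^*(x_i),\qquad u^*=|\{i:y_i^*\notin\Lambda(x_i)\}|,\qquad c(v)=\sum_ic(x_i,v_i).$$
For $y\in\mathcal Y\cup\{\bot\}$, let
$$\xi_i(y)=\sigma_i\big(\mathbf 1\{y_i=y\}-\mathbf 1\{y_i=y_i^*\}\big)+\tfrac12c(x_i,y).$$
Each $\xi_i(y)$ has mean zero and lies in an interval of length $2$, and $\xi_i(y_i^*)=0$. Finally, define
$$\Gamma=\max_{v\in F}\Big(4\sum_i\xi_i(v_i)-c(v)\Big)_+.$$
The next two lemmas bound the approximation error and the effect of the noise.

**Lemma 8.** *We have $\ln|F|=O(d\ln(en/d))$, and some $v^\circ\in F$ differs from $y^*$ in at most $10u^*+d$ positions.*

**Lemma 9.** *Conditionally on the points, $\|\Gamma\|_q=O(n\Delta)$.*

*Proof of Lemma 6.* For every $v$,
$$4\sum_i\xi_i(v_i)-c(v)=c(v)+4\big(\operatorname{sc}(v)-\operatorname{sc}(y^*)\big).$$
Since $\operatorname{sc}(\hat v)\ge\operatorname{sc}(v^\circ)$, this gives
$$c(\hat v)\le\Gamma+4\big(\operatorname{sc}(y^*)-\operatorname{sc}(v^\circ)\big)\le\Gamma+40u^*+4d.\tag{4}$$

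We relate $c(\hat v)$ to $O_N$ through the random half of the labels, as in [16]. Fix $Z_1,\dots,Z_N$, hold out a uniformly random one, and run Select on the others. The resulting order of the $N$ examples is uniform. The held-out position $j$ is uniform and independent of this order, and the bits are fair bits conditioned on $\sigma_j=0$. That event has probability $1/2$ and costs are nonnegative, so
$$O_N\le\frac2N\,\mathbb E[c(\hat v)\mid Z_1,\dots,Z_N].\tag{5}$$
Here $\hat v$ is computed from a uniform order of the examples and $N$ unconditioned bits.

The reordered examples are still i.i.d., so (4) and Lemma 9 apply. The variable $u^*$ is binomial with $\mathbb Ee^{u^*}\le e^{2N\beta}$, which gives $\|u^*\|_q\le2N\beta+q$. By Jensen's inequality and the triangle inequality,
$$\|O_N\|_q\le\frac2N\big(O(n\Delta)+80N\beta+40q+4d\big)=O(\beta+\Delta).\qquad∎$$

Lemmas 8 and 9 both rest on a packing bound that tolerates blanks. Call $v\in(\mathcal Y\cup\{\bot\})^N$ a *partial pattern* if some $h\in\mathcal H$ has $h(x_i)=v_i$ at every non-blank position. The proof adapts Dudley's sampling argument [9].

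**Lemma 10.** *Let $W$ be a set of $s\ge2$ partial patterns that uses at most $K$ labels at each position, and let $t>0$. Suppose that every member has at most $t/8$ blanks and that any two members have at least $t$ conflicts. Then $s\le(40K^2N/t)^{4d}$.*

*Proof of Lemma 8.* Members of $F$ with exactly $u$ blanks have at least $8u+d$ pairwise conflicts. By Lemma 10, there are at most $(40\ell^2n/d)^{4d}$ of them. There are $N+1\le(en/d)^d$ values of $u$, and $\ell=24(n/d)^2$. This proves the first claim.

Let $v^*\in V$ be the vector of $h^*$, which has $u^*$ blanks. Either $v^*$ is added to $F$ or an earlier member prevents it. In both cases some $v^\circ\in F$ has at most $u^*$ blanks and fewer than $8u^*+d$ conflicts with $v^*$. Wherever $v_i^\circ\ne y_i^*$, either the two vectors conflict or one of them is blank. There are at most $10u^*+d$ such positions. ∎

*Proof of Lemma 9.* Write $L=\ln|F|$. Since $\ln x\le x-1$ and $\lambda\ge1$,
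$$\ln(en/d)=\lambda+4\ln(\theta^{-1/2})\le4\lambda/\sqrt\theta.\tag{6}$$
Lemma 8 then gives $(L+q)/\sqrt\theta=O(n\Delta)$.

*Step 1: isolating the most likely wrong label.* Let $y_i'$ maximize $p(y|x_i)$ over labels $y\ne y_i^*$. Its cost is at least $\theta_0$. Every other wrong label has probability at most $1/4$, so its cost is at least $1/4$. The cost of $\bot$ is also at least $1/4$. Put
$$A_v=\{i:v_i=y_i'\},\qquad B_v=\{i:v_i\notin\{y_i^*,y_i'\}\},\qquad U(A)=\sum_{i\in A}\xi_i(y_i').$$
Then $c(v)\ge\theta|A_v|+|B_v|/4-(\theta-\theta_0)n$. Hence $4\sum_i\xi_i(v_i)-c(v)$ is at most
$$(\theta-\theta_0)n+\Big[4\sum_{i\in B_v}\xi_i(v_i)-\frac{|B_v|}8\Big]+\Big[4U(A_v)-\theta|A_v|-\frac{|B_v|}8\Big].$$
By (2), the largest positive part of the first bracket has $q$-norm at most $64(L+q)=O(n\Delta)$.

Call $v$ *heavy* if $|B_v|>\sqrt\theta\,n$, and *light* otherwise. For heavy $v$, the second bracket is at most $4U(A_v)-\sqrt\theta\,|A_v|/8$. By (2), heavy vectors contribute at most $64(L+q)/\sqrt\theta=O(n\Delta)$.

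Let $\mathcal C=\{A_v:v\in F\text{ light}\}$, which we may assume is nonempty. It remains to prove
$$\big\|\max_{A\in\mathcal C}(4U(A)-\theta|A|)_+\big\|_q=O\big((d\lambda+q)/\theta\big).\tag{7}$$

*Step 2: covering $\mathcal C$.* Let $t_0=d/\theta^2\le n$, so that $\lambda=\ln(en/t_0)$. For $0<t\le t_0$, let $\mathcal N_t$ be a maximal subfamily of $\mathcal C$ whose pairwise symmetric differences have size greater than $t$. We claim that
$$\ln|\mathcal N_t|=O(d\ln(en/t)).\tag{8}$$

Suppose first that $t\ge10\sqrt\theta\,n$. For each $A\in\mathcal N_t$, choose a light $v$ with $A_v=A$ and blank out all of $B_v$. The resulting partial patterns use only $y_i^*$ and $y_i'$ at position $i$. Each has at most $t/10$ blanks, so any two have at least $4t/5$ conflicts. Lemma 10, with $K=2$ and $4t/5$ in place of $t$, gives $|\mathcal N_t|\le(200n/t)^{4d}$.

Suppose instead that $t<10\sqrt\theta\,n$. Then $\theta^{-1/2}<10n/t$, and also $\lambda\le\ln(en/t)$. The equality in (6) shows that $\ln(en/d)=O(\ln(en/t))$. Now (8) follows from $\ln|\mathcal N_t|\le L$ and Lemma 8.

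*Step 3: chaining.* Let $t_j=2^{-j}t_0$. By maximality, each $A\in\mathcal C$ has some $A^j\in\mathcal N_{t_j}$ with $|A\triangle A^j|\le t_j$, and $A^j=A$ once $t_j<1$. Thus
$$4U(A)-\theta|A|\le\theta t_0+\big[4U(A^0)-\theta|A^0|\big]+\sum_{j\ge1}4\big(U(A^j)-U(A^{j-1})\big).$$
The first term equals $d/\theta$. By (2) and (8), the bracket contributes $O((d\lambda+q)/\theta)$.

The $j$-th difference is a signed sum of at most $3t_j$ of the independent variables $\xi_i(y_i')$. By (8), there are $\exp(O(d(\lambda+j)))$ possible pairs $(A^j,A^{j-1})$. By (3), the differences together contribute
$$\sum_{j\ge1}O\Big(\sqrt{2^{-j}t_0\,(d\lambda+dj+q)}\Big)=O\Big(\frac{\sqrt{d(d\lambda+q)}}\theta\Big)=O\Big(\frac{d\lambda+q}\theta\Big).$$
This proves (7). ∎

Only the packing bound remains.

*Proof of Lemma 10.* Since $s\ge2$, we have $t\le N$. Draw $k=\lceil2(N/t)\ln s\rceil$ positions independently and uniformly. Then
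$$2\ln s\le tk/N\le2\ln s+1.$$
Say that a member of $W$ *survives* if it has no blank at a drawn position. This happens with probability at least
$$\Big(1-\frac t{8N}\Big)^k\ge e^{-tk/(4N)}\ge e^{-1/4}s^{-1/2}.$$
A given pair has no conflict at any drawn position with probability at most $e^{-tk/N}\le s^{-2}$. Delete one member of each such pair. The expected number of remaining survivors is at least $e^{-1/4}\sqrt s-\frac12\ge\sqrt s/4$.

Fix a draw that leaves at least this many. Their restrictions to the drawn positions are distinct and have no blanks, and each is a restriction of a member of $\mathcal H$. With $x=t/(8N)$, Fact B gives
$$\frac{\sqrt s}4\le\sum_{j\le d}\binom kjK^{2j}\le\Big(\frac{K^2}x\Big)^d(1+x)^k\le\Big(\frac{8K^2N}t\Big)^de^{1/8}s^{1/4}.$$
As $4e^{1/8}<5$, we conclude that $s^{1/4}\le(40K^2N/t)^d$. ∎

Theorem 1 is now proved. The same lemmas give Theorem 4.

*Proof of Theorem 4.* We may again assume $m\ge D$. Let $p_-\ge\gamma$ and $p_+$ be the infimum and supremum of $p(h^*(x)|x)$. Lemma 5 gives $\mathbb E\beta=O(D/(p_-n))$.

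Lemma 8 and inequalities (4) and (5) use nothing about the noise except that costs are nonnegative. Every position with $v_i\ne y_i^*$ now costs at least $\gamma$, so (2) gives $\mathbb E\Gamma=O(d\ln(en/d)/\gamma)$. Given the points, the mean of $\operatorname{sc}(y^*)-\operatorname{sc}(v^\circ)$ is at most $p_+(10u^*+d)$. The first inequality of (4), together with (5), yields
$$\mathbb E[\operatorname{ex}(g)]=O\Big(p_+\mathbb E\beta+\frac{d\ln(en/d)}{\gamma n}\Big).$$
Since $\rho=p_+/p_-$, this is the claim. ∎

## 4 High Probability Guarantees

We obtain Theorem 3 by applying the suffix averaging of Aden-Ali et al. [1] to each stage. As in [16], we need a version in which the leave-one-out average is random.

**Lemma 11.** *Let $r(z,S)\in[0,1]$ not depend on the order of $S$, and let $Z_1,\dots,Z_{2k}$ be i.i.d. from $P$. Put $R_t=\mathbb E_{Z\sim P}\,r(Z,(Z_1,\dots,Z_{t-1}))$. With probability at least $1-2e^{-q}$,*
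$$\sum_{t=k+1}^{2k}R_t\le4\sum_{t=k+1}^{2k}O_t+4q.$$

*Proof of Theorem 3.* Let $q=\ln(7/\delta)$, $m=\lfloor n/60\rfloor$ and $k=12m$. We may assume $m\ge D$, and then $k\ge n/10$. Use three disjoint samples of sizes $2k$, $2k$ and $k$. For the $\theta$ of the theorem, $\theta-\theta_0\le(d+\ln(1/\delta))/(\theta n)$. It therefore suffices to achieve excess error $O(\varepsilon)$, where $\varepsilon=D/n+\Delta$.

*The list.* We use a standard resampling reduction to leave-one-out error (see [4]). Given a sample $S$, draw $6m$ examples from it with replacement and build the list of Algorithm 1 from them. Call it $\Lambda_S$, and let
$$r((x,y),S)=\mathbf 1\{y=h^*(x)\}\Pr[y\notin\Lambda_S(x)].$$
Fix any $t>k$ examples, and apply Lemma 5 to the uniform distribution on them. A given index is absent from the $6m$ draws with probability at least $1-6m/t\ge1/2$. Conditioned on this, the draws are independent and uniform over the other indices. So $O_t$ is at most twice the expectation in Lemma 5, and $O_t=O(D/n)$ for every outcome.

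On the first sample, let $\Lambda(x)$ contain the labels that lie in $\Lambda_{(Z_1,\dots,Z_{t-1})}(x)$ with probability at least $1/2$. The probability is over a uniform $t\in\{k+1,\dots,2k\}$ and the internal randomness of the list. Then $\Lambda$ has size at most $24(m/D)^2\le\ell$, and
$$\beta\le2P\big(Y=h^*(X),\ Y\notin\Lambda(X)\big)\le\frac4k\sum_tR_t.$$
By Lemma 11, $\beta=O((D+q)/n)=O(\varepsilon)$ except with probability $2e^{-q}$. Fix such a list.

*The candidates.* On the second sample, take $r$ as in Lemma 6. That lemma and the triangle inequality give $\|\frac1k\sum_tO_t\|_q=O(\varepsilon)$. By Markov's inequality for the $q$-th moment, $\frac1k\sum_tO_t=O(\varepsilon)$ except with probability $e^{-q}$. Lemma 11 then gives $\frac1k\sum_tR_t=O(\varepsilon)$ except with a further probability $2e^{-q}$.

This average is the expected excess error of Select on a prefix of length $t-1$, for uniform $t$. Draw $J=\lceil2q\rceil$ such classifiers $g_1,\dots,g_J$ independently. Excess errors are nonnegative, so some $g_j$ has at most twice the average, except with probability $2^{-J}\le e^{-q}$.

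*The choice.* Return the candidate with the fewest errors on the third sample. The loss difference between $g_j$ and $h^*$ has mean $\operatorname{ex}(g_j)$, and its variance is at most
$$P(g_j(X)\ne h^*(X))\le\big(\operatorname{ex}(g_j)+\theta-\theta_0\big)/\theta.$$
Apply Bernstein's inequality, the AM–GM inequality and a union bound. Except with probability $e^{-q}$, every empirical loss difference is within $\operatorname{ex}(g_j)/2+O(\theta-\theta_0+q/(\theta n))$ of its mean. The returned classifier then has excess error at most $3\min_j\operatorname{ex}(g_j)+O(\Delta)=O(\varepsilon)$.

The failure probabilities sum to $7e^{-q}=\delta$. ∎

*Proof of Lemma 11.* Let $r_t=r(Z_t,(Z_1,\dots,Z_{t-1}))$. Every random variable $W\in[0,1]$ satisfies $\mathbb Ee^{-W}\le e^{-\mathbb EW/2}$ and $\mathbb Ee^W\le e^{2\mathbb EW}$.

Given $Z_1,\dots,Z_{t-1}$, the mean of $r_t$ is $R_t$. Revealing the examples in order therefore gives $\mathbb E\exp(\sum_t(R_t/2-r_t))\le1$.

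Given the multiset $\{Z_1,\dots,Z_t\}$ and all later examples, the mean of $r_t$ is $O_t$. Revealing the full multiset and then the examples in reverse order gives $\mathbb E\exp(\sum_t(r_t-2O_t))\le1$.

By Markov's inequality, each of the two sums exceeds $q$ with probability at most $e^{-q}$. Adding them proves the lemma. ∎

## 5 Lower Bounds

We use two binary lower bounds of Massart and Nédélec [15] on the minimax expected excess error at noise level $(1-\theta_0)/2$.

- For every class of VC dimension $d\ge2$ and every $n\ge d$, it is $\Omega(\min\{d/(\theta_0n),\sqrt{d/n}\})$.
- For the class $\mathcal H_1$ of indicators of subsets of $\mathbb N$ of size at most $d$, and for $\theta_0\ge\sqrt{d/n}$, it is $\Omega\big((1-\theta_0)\frac d{\theta_0n}\ln\frac{e\theta_0^2n}d\big)$.

Both remain valid for learners that may predict additional labels, since a label that never occurs is never a better prediction.

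*Proof of Theorem 2.* We first recall the noiseless lower bound (see [8]). Take points $x_1,\dots,x_D$ that carry a pseudo-cube, and choose the target uniformly from that pseudo-cube. Give mass $1/n$ to each of $x_2,\dots,x_D$ and the remaining mass to $x_1$.

Each $x_i$ with $i\ge2$ is unseen with probability at least $1/4$. Given all other coordinates, its label is uniform over at least two values. Every learner thus has expected error at least $(D-1)/(8n)$ on some noiseless distribution.

For (b), combine this with the first binary bound, applied to a $d$-dimensional product of two-element sets contained in a restriction of $\mathcal H$.

For (a), Brukhim et al. [6] construct a $D$-dimensional pseudo-cube of Natarajan dimension $1$ for every $D$. Place it on $\{1,\dots,D\}$, using labels other than $0$ and $1$, and extend its members to $\mathbb N$ by one new constant label. Call this class $\mathcal H_2$, and let $\mathcal H=\mathcal H_1\cup\mathcal H_2$.

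Members of different parts disagree everywhere. In a pseudo-cube of dimension at least $2$, two vectors that differ in one coordinate agree in another, so they come from the same part. It follows that $\mathcal H$ has Natarajan dimension $d$ and DS dimension $D$.

The assumptions give $\theta\le1/2$, and distributions with noise level $(1-\theta)/2$ are $\eta$-Massart. The second binary bound, applied with $\theta$ in place of $\theta_0$, gives $\Omega\big(\frac d{\theta n}\ln\frac{e\theta^2n}d\big)$. This quantity is also $\Omega(1/n)$, so taking the larger of it and $(D-1)/(8n)$ proves (a). ∎
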